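\documentclass{amsart}

\usepackage{amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Real}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}[theorem]{Scenario}

\numberwithin{equation}{section}

\begin{document}

\title[Cyclic Orders and Intractability]{Voting on Cyclic Orders, Reserved Seats, and Intractability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Borda count is neutral, awards points, and finds its best ranking by sorting, even when some places in the ranking are already taken. We ask which rules for voting on \emph{cyclic orders}, or seatings at a round table, are similarly easy. We allow any ballots and any neutral points-based rule of bounded degree, meaning that each score is a sum of terms involving at most $k$ agents, for a fixed $k$. Ballot multiplicities are written in binary, and scores must be efficiently computable.

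When some seats may be reserved in advance, we obtain a dichotomy. If the scores are weighted counts of pairs seated directly opposite one another, then finding the best seating is a matching problem. If they are not of this form, for all large numbers of agents, then it is NP-hard. No relation between the scores used for different numbers of agents is assumed.

We also prove NP-hardness without reserved seats for every such rule that lets an electorate demand just that a few given agents sit consecutively in a given order. This includes every faithful neutral points-based rule on the ROLO ballots of Crisman, Holleran, Martin, and Noonan.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{New outputs and their cost}

Two points-based methods dominate the theory of aggregating rankings. The Borda count can be carried out by hand, while Kemeny's rule is NP-hard \cite{BTT}. Zwicker \cite{Zwicker} traced this difference, for a family of rules containing both, to the cyclic component of the profile. So the invariant subspaces to which a rule responds can decide whether its outcome can be found.

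Crisman, Holleran, Martin, and Noonan \cite{CHMN} began the study of points-based voting in which the outcome is a cyclic order. They described all neutral rules for several ballot types with four agents, and for one ballot type with five. They ask which ballots are appropriate, note the lack of a criterion for which subspaces matter in general, and anticipate analogues of the Borda and Kemeny rules.

We take computation as the criterion. With $n$ agents there are $(n-1)!$ outcomes, so a rule cannot be run by listing their scores. One might hope that a good choice of ballot and points would play the part of the Borda count, and there is a great deal of room to look: ballots naming three agents in order already admit $(n-1)(n-2)$ independent scoring parameters. We show that, for bounded degree and with reserved seats allowed, just one nontrivial invariant subspace avoids NP-hardness.

\subsection{Some scenarios}

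We will treat two computational problems.

\begin{scenario}\label{scen:wedding}
At a banquet, the hosts have placed some of the guests at a round table. Everyone votes on the seating, and the remaining chairs are to be filled so as to earn the most points.
\end{scenario}

\begin{scenario}\label{scen:rota}
A department votes on a repeating duty rota. Each ballot names one colleague, together with the people who should come just before and just after. Nothing has been decided in advance.
\end{scenario}

For rankings, both problems are easy whenever each candidate earns points according to his or her own position, since they are then assignment problems. A round table has no distinguished positions. If a score of that kind is unchanged by rotating the table, then averaging over the rotations shows that it is constant. Any easy rule must therefore be easy for some other reason.

\subsection{Cyclic orders and points}

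We use the rules of \cite[Section 3]{CHMN}.

\begin{definition}
Let $\A$ be a set of $n$ agents. A \emph{seating} is a bijection $\pi:\A\to\Z_n$, and a \emph{cyclic order} is a seating up to adding a constant. The set of cyclic orders is $CO_n$, and $S_n$ acts on it by relabelling the agents.

A \emph{neutral points-based rule} consists of a set $B$ of ballots with an $S_n$-action and a function $s:B\times CO_n\to\Q$ such that $s(\sigma b,\sigma\pi)=s(b,\pi)$ for all $\sigma\in S_n$. A \emph{profile} is a list of ballots with nonnegative integer multiplicities, written in binary. Its \emph{tally} is the corresponding sum of the functions $s(b,\cdot)$, and the \emph{winners} are the maximizers of the tally.
\end{definition}

\begin{definition}
A function $\theta$ on seatings has \emph{degree at most $k$} if
$$\theta(\pi)=\sum_{a_1,\dots,a_k\text{ distinct}}c(a_1,\dots,a_k;\pi a_1,\dots,\pi a_k)$$
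for some array $c$ of rationals. We call $c$ a \emph{table} for $\theta$; it has at most $n^{2k}$ entries. A ballot $b$ has degree at most $k$ if $s(b,\cdot)$ does, and a rule does if all of its ballots do.
\end{definition}

\begin{example}\label{ex:degree}
Suppose a ballot names $k$ agents, in the sense that every relabelling fixing those agents fixes the ballot. By neutrality its score depends only on their seats. So it has degree at most $k$ under \emph{every} neutral rule. The ballots of Scenario \ref{scen:rota} are the ROLO ballots of \cite{CHMN}, and have $k=3$.

Long ballots can have low degree too. In the \emph{cyclic Kemeny rule} a ballot is an entire cyclic order, and it gives an outcome one point for each triple of agents that the two orient alike. This rule has degree at most three. Plurality on $CO_n$ does not have bounded degree.
\end{example}

\begin{definition}
A function on seatings is \emph{antipodal} if it has the form
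$$w_0+\sum_{\{a,a'\}}w_{aa'}\,[\pi a-\pi a'=n/2],$$
where the bracket is $1$ if the statement holds and $0$ otherwise. For odd $n$ this means that it is constant. A ballot is antipodal if its score is, and a rule is if all of its ballots are.
\end{definition}

In the problem \textsc{Completion} we are given a profile, an assignment of some agents to distinct \emph{reserved} seats, and a threshold. We must decide whether some seating extending this assignment has tally at least the threshold. The problem \textsc{Score} is the special case with no reserved seats. An algorithm that finds a best seating also answers the corresponding question.

\begin{theorem}\label{thm:main}
Fix $k\ge2$, and consider neutral points-based rules of degree at most $k$.
\begin{enumerate}
\item For profiles of antipodal ballots, given by their tables, a best seating extending any reservations can be found in polynomial time.
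\item There are a constant $C$ and a polynomial-time algorithm with the following behavior. Its input is the table of any ballot $b$ on $n$ agents that is not antipodal, and a Boolean formula of length between $2$ and $n^{1/C}$. Its output is an instance of \textsc{Completion}, using only relabellings of $b$, whose answer is yes exactly when the formula is satisfiable.
\end{enumerate}
\end{theorem}

The theorem concerns one $n$ at a time, and the scores may vary with $n$ in any way. Our second theorem removes the reservations from rules that satisfy a weak requirement of responsiveness.

\begin{definition}\label{defn:honors}
A rule of degree at most $k$ \emph{honors adjacency} if there are distinct agents $a_1,\dots,a_\ell$ with $2\le\ell\le k$, an integer $d$ prime to $n$, and a profile whose winners are exactly the cyclic orders with $\pi a_{j+1}=\pi a_j+d$ for all $j<\ell$. The principal case is $d=1$.
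\end{definition}

\begin{theorem}\label{thm:free}
Fix $k\ge2$. There are a constant $C$ and a polynomial-time algorithm with the following behavior. Its input is a neutral points-based rule on $n$ agents, of degree at most $k$, that honors adjacency, and a Boolean formula of length between $2$ and $n^{1/C}$. The rule is given by the table of one ballot from each $S_n$-orbit. The output is an instance of \textsc{Score} for that rule whose answer is yes exactly when the formula is satisfiable.
\end{theorem}

Call a family of rules, one for each $n$, \emph{explicit} if in time polynomial in $n$ one can list a ballot from each orbit, relabel a ballot, and compute its table. A rule on ROLO ballots is \emph{faithful} if a lone ballot elects exactly the cyclic orders that grant both of its requests. A rule whose ballots are cyclic orders \emph{respects unanimous adjacency} if, whenever every voter seats $a'$ directly after $a$, so does every winner.

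\begin{cor}\label{cor:families}
Consider an explicit family of neutral points-based rules of bounded degree. If the rules are not antipodal for all large $n$, then \textsc{Completion} is NP-complete. Moreover, \textsc{Score} is NP-complete in each of these cases:
\begin{itemize}
\item The ballots are ROLO ballots, and the rules are faithful.
\item The ballots are cyclic orders, and the rules respect unanimous adjacency.
\item The rules are the cyclic Kemeny rules.
\end{itemize}
\end{cor}

\subsection{Earlier work}

Hardness of some individual rules is classical. Awarding a point for each requested neighbor gives the travelling salesman problem, and deciding whether a list of oriented triples fits a cyclic order is NP-complete \cite{GM}. The closest classification we know is due to Bodlaender et al.\ \cite{Bodlaender}; see also \cite{CCR}. There agents earn utility from their neighbors in a graph of seats, and maximizing welfare is polynomial when components have at most two vertices but NP-hard when they have three. Our easy case is essentially theirs. Voting directly on matchings is studied in \cite{BD}.

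In degree two our problems are quadratic assignment problems with circulant distance matrices; for easy and hard cases with related structure see \cite{BCRW}. Optimization over orbits of $S_n$ was studied in \cite{BV,Onn}, and \cite{PY} proves hardness for arbitrary prescribed sequences of spanning trees satisfying a structural condition. Dichotomies for valued constraint satisfaction are known over a fixed finite domain \cite{TZ} and for costs depending only on relative order \cite{BBS}. These do not cover our setting, in which the domain grows, the assignment is a bijection, and the costs are arbitrary apart from rotation invariance. We do borrow from that subject the practice of encoding cuts by unary costs and one non-additive binary cost.

The rest of the paper is arranged as follows:
\begin{itemize}
\item Section \ref{section:easy} treats the antipodal rules.
\item Section \ref{section:rep} uses representation theory to replace any ballot by a function of $k$ seats.
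\item Section \ref{section:reserved} proves the hardness half of Theorem \ref{thm:main}.
\item Section \ref{section:free} proves Theorem \ref{thm:free} and Corollary \ref{cor:families}.
\end{itemize}

\section{Voting across the table}\label{section:easy}

Let $n\ge4$ be even. The indicators $[\pi a-\pi a'=n/2]$ span a quotient of the permutation module on unordered pairs, which is $S^{(n)}\oplus S^{(n-1,1)}\oplus S^{(n-2,2)}$ in the notation of \cite{Sagan}. Every agent faces exactly one other, and this relation kills $S^{(n-1,1)}$. So the antipodal functions consist of the constants and one particular copy of $S^{(n-2,2)}$ in $\Q CO_n$.

\begin{example}
For $n=4$ this copy is the two-dimensional space found in \cite[Section 2]{CHMN}, which records who is not adjacent to whom. For larger $n$ it carries very little of the information in a cyclic order. Each way of pairing off the agents comes from $2^{n/2}(n/2)!/n$ cyclic orders, so an antipodal rule declares at least that many winners in every election.
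\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
For odd $n$ all seatings tie. For even $n$, recover weights $w_{aa'}$ for the tally by the linear algebra described at the start of Section \ref{section:rep}. Form a graph on the unseated agents together with the seated agents who face an empty seat. Join two of them, with weight $w_{aa'}$, unless both are seated.

Every completion gives a perfect matching of this graph, and its tally is the weight of the matching plus a constant. Conversely, given a perfect matching, place each partner of a seated agent opposite that agent. The remaining seats come in opposite pairs and are as numerous as the remaining agents, so the other matched pairs fill them. A perfect matching of maximum weight can be found in polynomial time \cite{Edmonds}.
\end{proof}

Theorem \ref{thm:main} also applies to outcomes obtained from a cyclic order by forgetting information. Cyclic orders up to reversal are one case. Here is another.

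\begin{example}
Suppose we vote on a partition of the agents into unlabelled teams of size $q\ge3$. Regard the cosets of the subgroup of order $q$ in $\Z_n$ as the teams. A team contains two seats that are not opposite. If an antipodal function depends only on the partition, then exchanging their occupants gives $w_{a_1a_2}+w_{a_3a_4}=w_{a_3a_2}+w_{a_1a_4}$ for any four distinct agents. So no exchange of two agents alters the function, and it is constant. Thus Theorem \ref{thm:main}(2) applies to \emph{every} nonconstant score of bounded degree for this problem.
\end{example}

\section{Representation theory}\label{section:rep}

Fix $k$. A function $\theta$ of degree at most $k$ is determined by its inner products with the indicators $[\pi a_1=x_1,\dots,\pi a_k=x_k]$, since it lies in their span. Each such inner product is a sum of terms involving at most $2k$ agents, so it can be computed from a table in polynomial time. With these coordinates we can do rational linear algebra and linear programming on such functions in polynomial time \cite{Schrijver}.

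Let $W$ be the span of the constants and the scores of all relabellings of the given ballots. It is a $\Q S_n$-module. We find a basis among these generators by applying transpositions to the basis elements found so far until the span stops growing.

\begin{prop}\label{prop:profiles}
Given $T\in W$, one can compute in polynomial time a profile with tally $cT+c'$, together with the constants $c>0$ and $c'$.
\end{prop}

\begin{proof}
It suffices to write $-\theta$, for the score $\theta$ of a ballot, as a constant plus a nonnegative combination of polynomially many relabellings of $\theta$. We may then clear denominators.

Number the agents, and let $\theta_j$ be the average of $\sigma\theta$ over $\sigma\in S_j$. Then $\theta_j=\frac1j\sum_{i\le j}(i\;j)\theta_{j-1}$, where $(j\;j)$ is the identity. We claim that $\theta_j-\theta/j!$ is a nonnegative combination of at most $n^{2k}$ relabellings, which we can find. This is clear for $j=1$. Given the claim for $j-1$, the recursion supplies a combination of at most $j(n^{2k}+1)$ relabellings. A basic feasible solution of the linear system on these relabellings uses at most $n^{2k}$ of them and has polynomial size. Finally, $\theta_n$ is constant.
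\end{proof}

From now on we call every element of $W$ a tally.

\begin{prop}\label{prop:junta}
If $W$ contains a function that is not antipodal, then one can compute such a function in $W$ of the form $f(\pi a_1,\dots,\pi a_k)$.
\end{prop}

\begin{proof}
Let $K$ be the subgroup fixing each of $a_1,\dots,a_k$. The module of all functions of degree at most $k$ is generated by $K$-fixed vectors, namely the indicators above. By Maschke's theorem the submodule $W$ is also a quotient of it, so $W$ is generated by its $K$-fixed vectors. The antipodal functions form a submodule. Hence any basis of the $K$-fixed vectors of $W$ contains one that is not antipodal. A $K$-fixed function depends only on $\pi a_1,\dots,\pi a_k$.
\end{proof}

Here $f$ is defined on $k$-tuples of distinct seats and is invariant under rotation. By relabelling, $f$ applied to the seats of any $k$ distinct agents is a tally.

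\begin{remark}\label{remark:force}
Suppose that $T\le\tau$ on all seatings under consideration. For any tally $T'$ and threshold $\tau'$, there is an integer $\kappa$ of polynomial length such that
$$\kappa T+T'\ge\kappa\tau+\tau'\quad\Longleftrightarrow\quad T=\tau\text{ and }T'\ge\tau'.$$
Indeed, the tables give a common denominator for the values of $T-\tau$ and a bound on $|T'|$. We say that we \emph{force} $T=\tau$, and afterwards consider only seatings that satisfy it. We will do this at most a few times in succession. A quantity \emph{is a tally} if it agrees with one on the seatings still under consideration.
\end{remark}

We use five NP-complete problems from \cite{GJ}: maximum cut in a graph, maximum acyclic subgraph of a digraph, directed Hamiltonian path, three-dimensional matching, and $3$-partition with numbers in unary. The last two are recalled where they are used. The given formula can be converted in polynomial time into an equivalent instance of each. Which instance we encode will depend on the rule.

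\section{Arbitrary ballots with reserved seats}\label{section:reserved}

Let $f$ be as in Proposition \ref{prop:junta}. Let $m$ bound the number of edges in our instance of maximum cut, which has no isolated vertices, and the size of the classes in our instance of the problem in Lemma \ref{lemma:3dm} below. We can take $m$ polynomial in the length of the formula. By choosing $C$ large, we may assume that $n\ge c(k)m^6$ for a sufficiently large constant $c(k)$. Put
$$\eta=\frac1{2m(3k+4)^2}.$$
In each construction we specify the \emph{free} seats. All the others are reserved for arbitrary agents.

\subsection{Which seats interact}

\begin{definition}
A \emph{potential} $u(x)$ is obtained from $f$ by filling all arguments but one with distinct seats, called its \emph{parameters}. A \emph{section} $\beta(x,z)$ is obtained by filling all arguments but two, which may be taken in either order. For four distinct seats that are not parameters of $\beta$, set
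$$J_\beta(x,x';z,z')=\beta(x,z)-\beta(x,z')-\beta(x',z)+\beta(x',z').$$
We call $\beta$ a \emph{witness} for $(x,z)$ if $J_\beta(x,x';z,z')\ne0$ for at least $n^2/5$ pairs $(x',z')$. Let $D$ be the set of differences $z-x$ of pairs that have a witness.
\end{definition}

When the parameters are reserved seats, $u(\pi a)$ and $\beta(\pi a,\pi a')$ are tallies for unseated agents $a\ne a'$. Rotating a potential, section, or witness gives another one. Transposing a witness for $(x,z)$ gives one for $(z,x)$, so $D=-D$. There are only polynomially many potentials and sections, so the choices made below can all be found by search.

\begin{lemma}\label{lemma:corner}
If $J_\beta(x,x';z,z')\ne0$, then $\beta$ is a witness for one of $(x,z)$, $(x,z')$, $(x',z)$, $(x',z')$.
\end{lemma}

\begin{proof}
For any two further distinct seats $x_0,z_0$ that are not parameters, the given quantity equals
$$J_\beta(x,x_0;z,z_0)-J_\beta(x,x_0;z',z_0)-J_\beta(x',x_0;z,z_0)+J_\beta(x',x_0;z',z_0).$$
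There are at least $4n^2/5$ such pairs $(x_0,z_0)$, and for each of them one of the four terms is nonzero.
\end{proof}

The next lemma is where the antipodal rules separate from all others.

\begin{lemma}\label{lemma:antipodal}
There is a $d\in D$ with $2d\ne0$.
\end{lemma}

\begin{proof}
Suppose not. We show that $f$ is antipodal. Write $\bar x=x+n/2$; if $n$ is odd, ignore all conditions involving bars.

Fix an argument $i$ and distinct seats $x,x'$. For a filling of the other arguments by distinct seats other than $x,x'$, let $\Delta$ be the value of $f$ with $x$ in argument $i$ minus its value with $x'$ there. By Lemma \ref{lemma:corner}, $\Delta$ does not change when one entry of the filling moves between seats outside $\{x,x',\bar x,\bar x'\}$. Since there are many unused seats, it follows that $\Delta$ depends on the filling only through which arguments, if any, contain $\bar x$ and $\bar x'$.

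Let $\delta(x,x')$ be its value when neither occurs, and set $\delta(x,x)=0$. A filling that avoids three seats and their opposites shows that $\delta(x,x')+\delta(x',x'')=\delta(x,x'')$. By rotation invariance, $x\mapsto\delta(0,x)$ is a homomorphism $\Z_n\to\Q$, so $\delta=0$. Therefore
\begin{itemize}
\item[$(*)$] $f$ is unchanged when an entry moves between two seats, neither of which is opposite another entry.
\end{itemize}

Next suppose that $\bar x$ is in argument $j$ and $\bar x'$ does not occur. Then $\Delta$ depends only on $i,j,x,x'$. It does not depend on $x'$, by $(*)$, and then not on $x$, by rotation invariance. Call it $\gamma_{ij}$.

Now take any tuple $(x_1,\dots,x_k)$. For each $i<j$ with $x_j=\bar x_i$, move $x_i$ to an unused seat opposite no entry. This lowers $f$ by $\gamma_{ij}$. By $(*)$, $f$ takes a single value $\gamma$ on the tuples without opposite entries. Hence $f=\gamma+\sum_{i<j}\gamma_{ij}[x_j=\bar x_i]$, a contradiction.
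\end{proof}

\subsection{Few interactions}

An instance of three-dimensional matching consists of disjoint sets $I,P,Q$ of equal size and a set $\mathcal T\subseteq I\times P\times Q$. The question is whether some of the triples cover each element exactly once.

\begin{lemma}\label{lemma:3dm}
Three-dimensional matching remains NP-complete if, for every $(i,p,q)\in\mathcal T$, the only element of $I$ that shares a triple with $p$ and a triple with $q$ is $i$.
\end{lemma}

\begin{proof}
Replace each triple $(i,p,q)$ by the three columns and the last two rows of
$$\begin{pmatrix}i&p&q\\ q_1&i_1&p_1\\ p_2&q_2&i_2\end{pmatrix},$$
where the six subscripted elements are new. They can be covered exactly only by the two rows or by the three columns, so the answer is preserved.

Suppose that in the new instance $j\in I$, $p\in P$, $q\in Q$ pairwise share triples. No triple has two old elements, so two of these three are new, and the triples concerned all come from one array. Three cells of an array that pairwise share a row or column lie on a single line. This line is the only triple containing $p$ and $q$.
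\end{proof}

\begin{prop}\label{prop:few}
If $|D|<\eta n$, then the instance of Lemma \ref{lemma:3dm} can be encoded in \textsc{Completion}.
\end{prop}

\begin{proof}
Take $d$ from Lemma \ref{lemma:antipodal} and let $Z_0=\{-d,0,d,2d\}$. Call two seats \emph{linked} if their difference lies in $D\cup\{0\}$.

Given a witness $\beta$ for a pair $(x,z)$ of seats in $Z_0$, choose \emph{reference seats} $x',z'$ with $J_\beta(x,x';z,z')\ne0$ that are linked neither to each other nor to a seat of $Z_0$. This is possible because the restrictions exclude at most $9n(|D|+1)<n^2/5$ pairs. Put
$$E_\beta(y,y')=J_\beta(y,x';y',z').$$
This is a combination of a section, two potentials, and a constant, and $E_\beta(x,z)\ne0$.

Fix a witness $\beta$ for $(0,d)$. By scaling $E_\beta$, and transposing it if necessary, we get a function $E$ with $E(0,d)=1\ge|E(d,0)|$. There are two cases.
\begin{itemize}
\item[(a)] Some seat $y_0$ is a parameter of every witness for $(0,d)$.
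\item[(b)] There is no such seat.
\end{itemize}
In case (b), rotation and transposition give a witness $\beta^-$ for $(0,-d)$ that does not have $d$ as a parameter, and a witness $\beta^+$ for $(d,2d)$ that does not have $0$ as a parameter. Since $2d\ne0$, the functions $E_{\beta^-}(\cdot,-d)$ and $E_{\beta^+}(\cdot,2d)$ are both defined at $0$ and $d$. The first is nonzero at $0$ and the second at $d$. So some linear combination $v$ of them is nonzero at both.

Let $Z$ consist of $Z_0$ and the parameters and reference seats of the one or three witnesses chosen. Then $|Z|\le3k+4$. Choose rotations $t_i$, for $i\in I$, such that no seat of $t_i+Z$ is linked to a seat of $t_j+Z$ when $i\ne j$. A greedy choice works, as $m|Z|^2(|D|+1)<n$. The free seats are those of the \emph{sites} $\{t_i,t_i+d\}$, and the unseated agents are the elements of $P\cup Q$.

Let $E_i$, and in case (b) $v_i$, be the rotations of $E$ and $v$ by $t_i$. All of their fixed seats are reserved, so they give tallies. By Lemma \ref{lemma:corner}, $E_i$ vanishes on any two free seats in different sites, and $v_i$ vanishes at every site other than site $i$. Consider
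$$T=\sum_{(i,p,q)\in\mathcal T}E_i(\pi p,\pi q).$$
We will arrange that the term for $(i,p,q)$ is zero unless $p$ and $q$ occupy site $i$. Then each $i$ contributes at most $1$, and $T\ge|I|$ implies that the sites display an exact cover. Conversely, an exact cover gives $T=|I|$ when $p$ sits at $t_i$ and $q$ at $t_i+d$ for each chosen triple.

In case (a) nothing more is needed. If $E_i$ were nonzero on site $j\ne i$, then by Lemma \ref{lemma:corner} the rotation of $\beta$ by $t_i$, or its transpose, would be a witness for $(t_j,t_j+d)$. It would then have the parameter $t_j+y_0\in t_j+Z$, whereas its parameters lie in $t_i+Z$.

In case (b), if $v(0)\ne v(d)$, use $\pm\sum_{p\in P}\sum_iv_i(\pi p)$ to force the agents of $P$ into the seats $t_i$, and hence those of $Q$ into the seats $t_i+d$. Whether or not this was needed, $v_i(\pi p)/v(0)$ and $v_i(\pi q)/v(d)$ now indicate whether $p$ and $q$ are at site $i$. Use these indicators to force each agent to a site with which it shares a triple. The seating obtained from an exact cover meets all of these requirements. If the term for $(i,p,q)$ is nonzero, then $p$ and $q$ occupy a common site, which is site $i$ by the condition in Lemma \ref{lemma:3dm}.
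\end{proof}

\subsection{Many interactions}

\begin{definition}
A set $X$ of seats is \emph{independent} if the potentials with no parameter in $X$, restricted to $X$, span $\Q^X$. A seat $x\notin X$ \emph{depends on} $X$ if there are rationals $\alpha_s(x)$ such that
\begin{equation}\label{eq:depends}
u(x)=\sum_{s\in X}\alpha_s(x)u(s)
\end{equation}
for every potential $u$ with no parameter in $X\cup\{x\}$.
\end{definition}

If $X$ is independent, choose $|X|$ potentials that show it. For a seat $x$ outside $X$ and their parameters, either $X\cup\{x\}$ is independent or $x$ depends on $X$. This is because a proper subspace of $\Q^{X\cup\{x\}}$ that projects onto $\Q^X$ is the graph of a linear function.

\begin{prop}\label{prop:many}
If $|D|\ge\eta n$, then we can either encode the instance of maximum cut in \textsc{Completion}, or find a set $S$ of at most $4m$ seats on which at least $\eta n/10$ seats depend.
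\end{prop}

\begin{proof}
For each edge $j$ of the graph we seek a section $\beta_j$ and four seats with $J_{\beta_j}(x_j,x_j';z_j,z_j')\ne0$. All of these seats are to be distinct, and are to form an independent set containing no parameter of any $\beta_j$.

We add seats one at a time to an independent set $X$, starting from the empty set. If at any stage $\eta n/10$ or more seats depend on $X$, we stop and take $S=X$. Otherwise, call a seat \emph{available} if it enlarges $X$ to an independent set and is not a parameter of a section chosen earlier. Fewer than $\eta n/8$ seats are unavailable.

Fix a witness for $(0,d)$ for each $d\in D$. At the start of a new quadruple, call $(x,d)$ \emph{blocked} if the rotation of this witness by $x$ has a parameter in $X$. At most $k|X||D|$ pairs are blocked, so all but $2k|X|$ seats $x$ have at least $|D|/2$ unblocked values of $d$. Add an available $x$ of this kind. Since $|D|/2>\eta n/8$, we can next add an available $z=x+d$ with $(x,d)$ unblocked. Let $\beta_j$ be the rotated witness.

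At least $n^2/5$ pairs $(x',z')$ have $J_{\beta_j}(x,x';z,z')\ne0$. So at least $n/10$ seats $x'$ each have at least $n/10$ such partners $z'$. Add an available $x'$ of this kind, and then an available partner. This completes the quadruple.

Suppose all the quadruples have been built, and let $X$ be the set of free seats. By independence, any rational-valued function of one unseated agent's seat is a tally. For the edge $j=\{p,q\}$, give the pair $x_j,x_j'$ to $p$ and the pair $z_j,z_j'$ to $q$. For each vertex $p$, list its pairs one after another as $s_1,\dots,s_{2l}$. Take $2l$ agents and force the $i$th into $\{s_i,s_{i+1}\}$, with indices read cyclically. There are exactly two ways to seat them: either each takes $s_i$, or each takes $s_{i+1}$. Record the choice as $\xi_p=0$ or $\xi_p=1$. These choices are independent of one another, and each $\xi_p$ is a tally.

For $j=\{p,q\}$, one agent now chooses between $x_j$ and $x_j'$, and another between $z_j$ and $z_j'$. Applying $\beta_j$ to their seats gives $J_{\beta_j}(x_j,x_j';z_j,z_j')\,\xi_p\xi_q$ plus an affine function of $\xi_p$ and $\xi_q$. So $\xi_p\xi_q$ is a tally, and therefore so is the size of the cut,
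$$\sum_{\{p,q\}\text{ an edge}}(\xi_p+\xi_q-2\xi_p\xi_q).\qedhere$$
\end{proof}

\subsection{Everything that remains}

Suppose now that $|S|\le4m$ and that the set $F$ of seats depending on $S$ has at least $\eta n/10$ elements. We can no longer confine agents to arbitrary seats. However, the many relations \eqref{eq:depends} place all potentials in one small representation of $\Z_n$. A potential is undefined at its own parameters, and we fill in these values by a self-correction argument in the manner of \cite{BLR}.

We use the following fact, which is the nonvanishing of a Vandermonde determinant. The span of $\rho$ distinct characters of $\Z_n$ restricts isomorphically onto the functions on any $\rho$ consecutive seats. In particular, a nonzero element of the span is nonzero at $n/\rho$ or more seats.

\begin{lemma}\label{lemma:correct}
There is a computable rotation-invariant space $V\subseteq\Q^{\Z_n}$ of dimension $r\le40m/\eta$ such that every potential extends to an element of $V$, and these extensions span $V$.
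\end{lemma}

\begin{proof}
For $x\in F$, define an operator on $\Q^{\Z_n}$ by
$$(L_xv)(y)=\sum_{s\in S}\alpha_s(x)\,v(y+s-x).$$
These operators commute with one another. Let $u$ be a potential with parameter set $R$, and for the moment extend it by zero. Call $x\in F$ \emph{safe for} $y$ if $y+S-x$ misses $R$. Applying \eqref{eq:depends} to a rotation of $u$ gives
\begin{equation}\label{eq:safe}
(L_xu)(y)=u(y)\qquad\text{if $y\notin R$ and $x$ is safe for $y$.}
\end{equation}
At most $k|S|$ elements are unsafe for a given $y$. Since $|F|>k|S|(2|S|+1)$, some element of $F$ is safe for any $2|S|+1$ prescribed seats.

Suppose $x_1$ and $x_2$ are safe for $y$. Choose $x_3$ safe for $y$ and for every seat of $y+S-x_1$ and $y+S-x_2$. For $i=1,2$ the set $y+S+S-x_i-x_3$ misses $R$, so $x_i$ is also safe for every seat of $y+S-x_3$. By \eqref{eq:safe},
$$(L_{x_i}u)(y)=(L_{x_i}L_{x_3}u)(y)=(L_{x_3}L_{x_i}u)(y)=(L_{x_3}u)(y).$$
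We may therefore define $\tilde u(y)=(L_xu)(y)$ for any $x$ safe for $y$. This extends $u$, by \eqref{eq:safe}, and the construction commutes with rotations.

For arbitrary $x\in F$ and $y$, choose $x_3$ safe for $y$ and for every seat of $y+S-x$. Then $x$ is safe for every seat of $y+S-x_3$, and these seats lie outside $R$. Hence
$$(L_x\tilde u)(y)=(L_xL_{x_3}u)(y)=(L_{x_3}L_xu)(y)=(L_{x_3}u)(y)=\tilde u(y).$$

Let $V$ be the span of all the $\tilde u$. Taking $y=x$ shows that the values of any $v\in V$ on $F$ are determined by its values on $S$. Since $V$ is rotation-invariant, its complexification is spanned by $r=\dim V$ characters. So the values on any $r$ consecutive seats can be prescribed freely, and at most $|S|$ of those seats lie in $F$. Averaging over all such arcs gives $r|F|/n\le|S|$.
\end{proof}

\begin{prop}\label{prop:low}
In this situation too, the instance of maximum cut can be encoded in \textsc{Completion}.
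\end{prop}

\begin{proof}
Let $\phi(x)\in V^*$ be evaluation at $x$, and let $\Pi$ be the convex hull of these points. Rotations act linearly on $V^*$ and permute the points transitively, so each $\phi(x)$ is a vertex of $\Pi$. Different seats may give the same vertex.

Since $D\ne\emptyset$, there are a section $\beta$ and a quadruple of seats on which $J_\beta\ne0$. Choose a set $H$ of $r$ consecutive seats avoiding this quadruple and the parameters of $\beta$. Let $v_s$, for $s\in H$, be the basis of $V$ dual to the evaluations on $H$, and let $w_s\in V$ extend the potential $\beta(s,\cdot)$. For $z\notin H$, expanding the extension of $\beta(\cdot,z)$ in this basis gives
$$\beta(x,z)=\sum_{s\in H}v_s(x)w_s(z)=\omega(\phi(x),\phi(z))$$
wherever the left side is defined. Here $\omega$ is a bilinear form on $V^*$.

The form $\omega$ is nonzero on some pair of differences of vertices. The graph of a polytope is connected, so $\omega$ is nonzero on some pair of edge vectors. Thus we can find $x_0,e,z_0,e'$ such that $[\phi(x_0),\phi(x_0+e)]$ and $[\phi(z_0),\phi(z_0+e')]$ are edges and $h(x_0,z_0)\ne0$, where
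$$h(x,z)=\omega\bigl(\phi(x)-\phi(x+e),\ \phi(z)-\phi(z+e')\bigr).$$
By rotation, $[\phi(x),\phi(x+e)]$ and $[\phi(z),\phi(z+e')]$ are edges for all $x$ and $z$. Note that $h$ lies in $V$ as a function of either variable.

For each vertex $p$ of the graph choose $x_p$ with $h(x_p,z_0)\ne0$. There are at least $n/r$ choices. For each edge $\{p,q\}$, the product $h(x_p,\cdot)h(x_q,\cdot)$ is a combination of at most $r^2$ characters and is nonzero at $z_0$. So there are at least $n/r^2$ choices of a seat $z_{pq}$ at which it is nonzero. Since $n/r^2>2(6m+r+k)$, we can make all the pairs $\{x_p,x_p+e\}$ and $\{z_{pq},z_{pq}+e'\}$ disjoint from each other, from $H$, and from the parameters of $\beta$. Their seats, at most $6m$ in all, are the free seats.

Take $r$ potentials whose extensions form a basis of $V$. As $6mkr<n$, a common rotation moves all of their parameters off the free seats. Hence $v(\pi a)$ is a tally for every $v\in V$ and every unseated agent $a$.

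Assign one agent $a_p$ or $a_{pq}$ to each pair; the other unseated agents play no role. Using a linear functional whose maximum on $\Pi$ is attained exactly on the appropriate edge, force $\phi(\pi a_p)$ to be $\phi(x_p)$ or $\phi(x_p+e)$. Record which by $\xi_p=\pm1$, and define $\zeta_{pq}=\pm1$ in the same way. All patterns of signs occur, because the pairs are disjoint. Each sign is an affine function of one agent's $\phi$, so it is a tally.

Now $\beta(\pi a_p,\pi a_{pq})$ equals $\frac14h(x_p,z_{pq})\xi_p\zeta_{pq}$ plus an affine function of the two signs. So $\xi_p\zeta_{pq}$ is a tally, as is $\xi_q\zeta_{pq}$. The maximum of the tally $\sum_{\{p,q\}}(\xi_p-\xi_q)\zeta_{pq}$, summed over the edges, is twice the size of a maximum cut.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Compute $f$ and $D$. Propositions \ref{prop:few}, \ref{prop:many}, and \ref{prop:low} cover all cases. Each of their steps is a search among polynomially many objects, rational linear algebra, or a linear program of polynomial size. Remark \ref{remark:force} combines the requirements into one tally and threshold, and Proposition \ref{prop:profiles} converts that tally into a profile.
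\end{proof}

\section{The case of no reserved seats}\label{section:free}

Without reservations, the voters themselves must hold most of the table in place. A rule that honors adjacency lets them join agents into long rigid blocks. We will see that one function of the distance between blocks is then enough for hardness.

\subsection{Blocks}

Multiplying seat numbers by $d^{-1}$ preserves degree and rotation invariance, so assume $d=1$ in Definition \ref{defn:honors}. Average the tally in that definition over the relabellings that fix $a_1,\dots,a_\ell$. The result is a tally $f(\pi a_1,\dots,\pi a_\ell)$ that is maximal exactly when the seats are consecutive in order. Suitable $\ell$, $d$, and $f$ can be found by trying each $\ell$ and $d$ and solving a linear program in $W$.

Summing $f$ along a list of at least $\ell$ agents, we can force them to sit consecutively in order. We call such a list a \emph{block}. Put $N=n-\ell+1$ and
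$$g(t)=f(2-\ell,\dots,-1,0,t)\qquad(1\le t\le N),$$
which for $\ell=2$ means $f(0,t)$. Then $g(1)>g(t)$ for all $t>1$. If $a$ is in position $\ell-1$ or later in a block, and $a'$ is outside that block, then $g(\pi a'-\pi a)$ is a tally. The difference is read modulo $n$ as an element of $\{1,\dots,N\}$.

Each construction will have one long block, the \emph{frame}, containing all but some number $M'$ of the agents. Rotate so that the other agents occupy seats $1,\dots,M'$. For such an agent in seat $x$, we obtain the tallies
\begin{equation}\label{eq:windows}
g(x+s)\qquad(0\le s\le N-M').
\end{equation}
When the agents outside the frame form blocks of a common length $L$, these blocks are permuted among \emph{slots}, where slot $j$ consists of the seats $(j-1)L+1,\dots,jL$.

\subsection{Voting rules that honor adjacency}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Our instance of $3$-partition has $3\nu$ integers, strictly between $\Lambda/4$ and $\Lambda/2$ and with sum $\nu\Lambda$. It asks whether they split into $\nu$ groups of sum $\Lambda$. After scaling, each integer is at least $\ell$. Set $M=\nu(\Lambda+1)-1$ and $L_0=2M+\ell$. Let $m$ be at least twice the number of vertices in each of our three graph instances. By the choice of $C$ we may assume $n\ge7m(m+3)L_0$.

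\emph{Step 1: individual seats.} Suppose that each $x\in\{1,\dots,M\}$ is the unique maximizer on $\{1,\dots,M\}$ of some linear combination of the functions \eqref{eq:windows}, with $M'=M$. This can be tested by linear programming. Leave $M$ agents outside the frame. Force $\nu-1$ of them into the seats $j(\Lambda+1)$, for $1\le j<\nu$, and require the others to form blocks whose lengths are the given integers. These requirements can all be met exactly when the $3$-partition exists.

Assume from now on that this test fails. Then the functions \eqref{eq:windows} do not span $\Q^M$, so they satisfy a common nontrivial linear relation. Deleting its initial and final zero coefficients, we get rationals $c_0,\dots,c_e$ with $e<M$ and $c_0c_e\ne0$ such that
$$h(t)=\sum_{j=0}^ec_j\,g(t+j)\qquad(1\le t\le N-e)$$
vanishes for $M\le t\le N-M+1$.

\emph{Step 2: the relation fails near an end.} Suppose $h(t_0)\ne0$ for some $t_0$. Take one block of length $L=L_0$ for each vertex of our Hamiltonian path instance. Modulo $n$, the support of $h$ lies in an arc of fewer than $L$ seats. So $t_0+cL$ lies outside the support whenever $0<|c|\le m$.

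Consider two blocks, in slots $i$ and $j$. Use the agent in position $\alpha\ge\ell-1$ of the first, and those in positions $\alpha',\dots,\alpha'+e$ of the second. They give the tally $h((j-i)L+\alpha'-\alpha)$, with the argument read modulo $n$.
\begin{itemize}
\item If $t_0<M$, take $\alpha=L+1-t_0$ and $\alpha'=1$. The argument is $t_0+(j-i-1)L$, so the tally is $h(t_0)[j=i+1]$.
\item If $t_0>N-M+1$, take $\alpha=n-t_0-e$ and $\alpha'=L-e$. Then $\ell-1\le\alpha\le L$. The argument is $t_0+(j-i+1)L$, so the tally is $h(t_0)[j=i-1]$.
\end{itemize}
In either case, the indicator that one given block directly follows another is a tally. Its sum over the arcs of the digraph reaches one less than the number of vertices exactly when the blocks are in the order of a Hamiltonian path.

\emph{Step 3: the relation holds everywhere.} If $h=0$, then $g$ satisfies a linear recurrence on its whole domain, and
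$$g(t)=\sum_\lambda P_\lambda(t)\lambda^t$$
for distinct nonzero complex numbers $\lambda$ and nonzero polynomials $P_\lambda$. The span of the shifts $g(t+s)$, $0\le s<M$, is shift-invariant. Over $\mathbb C$ it therefore contains each $t^c\lambda^t$ with $0\le c\le\deg P_\lambda$.

Suppose that every $P_\lambda$ is constant and every $|\lambda|$ is $1$. Then $\Real\sum_\lambda\lambda^{t-x}$ is a real combination of these shifts, and is maximized at $t=x$. A second maximizer $t\in\{1,\dots,M\}$ would make $|t-x|$ a period of $g$, contrary to the strict maximum at $1$. So the test of Step 1 would have succeeded. We can therefore fix a $\lambda$ with $|\lambda|\ne1$ or $\deg P_\lambda\ge1$.

By Dirichlet's approximation theorem, there is a positive multiple $L\le7mL_0$ of $L_0$ such that $\mu=\lambda^L$ has $|\arg\mu|<1/m$. We use at most $m$ blocks of length $L$. In each block, the agent in position $\ell-1$ is followed by more than $M$ others. So for blocks in slots $i\ne j$ and for $v(t)=t^c\lambda^t$ as above, both
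\begin{equation}\label{eq:slots}
v\bigl((j-1)L+\ell-1\bigr)\qquad\text{and}\qquad v\bigl((j-i)L+n[j<i]\bigr)
\end{equation}
are complex combinations of tallies. Their real and imaginary parts are real combinations.

First suppose $\mu\ne1$. The first expression in \eqref{eq:slots} provides $\psi(j)=\Real\bigl(\mu^j/(\mu-1)\bigr)$. This is strictly increasing on the slots, because $\psi(j+1)-\psi(j)=\Real\mu^j>0$. Number the vertices of our maximum cut instance $1,2,\dots$, and give vertex $p$ two blocks of weight $p$. Force the weighted sum of $\psi$ to be maximal. By the rearrangement inequality, this says exactly that the blocks of $p$ occupy slots $2p-1$ and $2p$, in either order.

Let the first block of $p$ be in slot $2p-1+\xi_p$. We obtain $\xi_p$ from $\psi$. For $p<q$, the second expression in \eqref{eq:slots} gives $\mu^{2(q-p)+\xi_q-\xi_p}$, in which the coefficient of $\xi_p\xi_q$ is
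$$\mu^{2(q-p)}(\mu-1)(\mu^{-1}-1)\ne0.$$
So we obtain every $\xi_p\xi_q$, and hence the size of the cut.

Now suppose $\mu=1$. Then $|\lambda|=1$, so $\deg P_\lambda\ge1$. If $\lambda^n\ne1$, the second expression in \eqref{eq:slots} with $v(t)=\lambda^t$ is $1+(\lambda^n-1)[j<i]$. If $\lambda^n=1$, take $v(t)=t\lambda^t$. The first expression then gives the slot number of each block, and the second is $(j-i)L+n[j<i]$. In both cases we obtain $[j<i]$. With one block for each vertex of a digraph, we can thus count the arcs that point forward, which encodes maximum acyclic subgraph.

The algorithm need not compute with $\lambda$. What we have shown is that, for some $L\le7mL_0$, certain polynomial-size systems have solutions. One asks for a combination of shifts of $g$ that increases strictly over the slots. The others ask for a combination of shifts of $g$ and constants, on two blocks, that equals $\xi_p\xi_q$ or $[j<i]$. These are systems of linear equations or strict linear inequalities with rational coefficients, so they have rational solutions of polynomial size. We try each $L$ and solve them. Remark \ref{remark:force} and Proposition \ref{prop:profiles} then produce the profile and threshold.
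\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:families}]
Both problems are in NP, with a seating as certificate. For hardness, choose $n$ polynomially large in the length of the formula and apply Theorem \ref{thm:main} or \ref{thm:free}. It remains to see that the three listed kinds of rule honor adjacency. For a faithful ROLO rule, a single ballot shows this with $\ell=3$.

For the other two, take one copy of every cyclic order in which $a'$ directly follows $a$. By neutrality the tally depends only on $\pi a'-\pi a$. If unanimous adjacency is respected, its only maximizing difference is $1$. Under the cyclic Kemeny rule, the voters are unanimous on each triple containing both $a$ and $a'$, and evenly split on every other triple. An outcome agrees with all the unanimous triples exactly when $a'$ directly follows $a$.
\end{proof}

\begin{example}
Let $n$ be prime, and let the ballots be ordered $k$-tuples of distinct agents. The profile of all ballots beginning with $a,a'$ has a tally of the form $g(\pi a'-\pi a)$. If $g$ has a unique maximizer $d$, the rule honors adjacency. So for prime $n$, Theorem \ref{thm:free} applies to every neutral scoring function on these ballots outside the finitely many hyperplanes $g(d)=g(d')$.
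\end{example}

\section{Further work}

For rules of bounded degree, Theorem \ref{thm:main} determines when the problem of Scenario \ref{scen:wedding} is hard, and Theorem \ref{thm:free} shows that no faithful choice of points makes that of Scenario \ref{scen:rota} easy. Several questions remain.

\begin{itemize}
\item We expect the dichotomy of Theorem \ref{thm:main} to hold for \textsc{Score} as well, but we have not proved this for rules that fail to honor adjacency. The difficulty is that voters may be unable to hold most agents still while leaving scattered seats open.
\item Our profiles may have exponentially many voters, although they use only polynomially many distinct ballots. Which of these rules remain hard when multiplicities are written in unary?
\item Rules of unbounded degree include easy ones, such as plurality and, for odd $n$, a vote on the parity of the cyclic order. Is there an easy one that compromises between very different ballots in a useful way?
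\item Since exact computation separates so few rules, it is natural to compare ballots by how well their best outcome can be approximated.
\end{itemize}

\end{document}
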